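# Query-driven Procedures for Hybrid MKNF Knowledge Bases without a Bound on Oracle Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid MKNF knowledge bases couple an ontology with non-monotonic rules. Alferes, Knorr and Swift gave a tabled query procedure, SLG($\mathcal O$), for their well-founded (alternating fixpoint) semantics. Its data complexity is $\mathrm P^{\mathcal C}$, provided that the ontology is accessed through an oracle of complexity $\mathcal C$ that returns only polynomially many sets of premises per goal. We remove this proviso. For function-free DL-safe normal rules, and any ontology language in which entailment of ground literals is decidable with data complexity $\mathcal C$, we give a sound and complete tabled procedure of data complexity $\mathrm P^{\mathcal C}$. It asks the reasoner only yes/no questions. It moves from a goal to a new subgoal only along a rule or along a minimal, possibly inconsistent, set of premises that entails the goal.

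We also prove that the two established methods cannot give this guarantee. For a fixed $\mathcal{EL}$ TBox, every SLG($\mathcal O$) oracle that does not read rule bodies, and is correct for all orders of operations, has exponentially many answers. For a fixed $\mathcal{ALC}$ TBox with polynomial data complexity, every ground translation of the ontology into rules that is independent of the program has size $2^{m^{\Omega(1)}}$ on certain ABoxes of size $O(m^3)$. Our procedure is polynomial in both cases.

## 1 Introduction

Many applications need both open-world and closed-world reasoning. An ontology describes what may be concluded from incomplete records, while rules supply defaults and exceptions. Hybrid MKNF knowledge bases [MR10] let each of the two components use the conclusions of the other. Their well-founded semantics [KAH11] can be computed bottom-up with polynomially many calls to a description logic (DL) reasoner. That computation evaluates every ground atom, however little of the knowledge base a query concerns.

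The procedure SLG($\mathcal O$) of Alferes, Knorr and Swift [AKS13] works top-down instead. It extends SLG resolution [CW96] by an oracle that returns, for a goal, sets of atoms from which the ontology would derive it. The procedure is sound and complete. It has data complexity $\mathrm P^{\mathcal C}$ if each oracle answer is computed with complexity $\mathcal C$ *and each goal has only polynomially many answers* (Theorems 5.3 and 5.7 of the arXiv version). The only general way of meeting the second condition offered there is to use the bottom-up computation as the oracle, which gives up goal-direction. Later query-driven systems are tied to particular DLs, through either a dedicated prover [GAS14] or a translation into rules [IKL13, CKL15, LKL17].

This paper presents a procedure, SLG($\vdash$), that needs no such condition and treats the reasoner as a black box. For function-free DL-safe normal rules and a classical entailment test, it has the following properties.

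- It computes the alternating fixpoint exactly on all atoms it calls (Theorem 5.4).
- It creates subgoals only by moving from left to right through rule bodies and minimal sets of premises (Theorem 5.6).
- Its data complexity is $\mathrm P^{\mathcal C}$, where $\mathcal C$ is that of the test. It makes $O(r^3+r\log n)$ tests, where $r$ counts the subgoals and atoms it tables and $n$ is linear in the number of all ground atoms (Theorem 5.7).

So goal-directed query answering is tractable whenever entailment in the ontology is.

### The approach in outline

Call a minimal set of premises for a goal a *support*. A goal may have exponentially many supports, but tabling needs little information about them: whether one is already established, whether all have failed, and which atom to call next. The first two questions are entailment tests.

For the third, suppose that the atoms derived so far do not entail the goal, but do so together with the atoms not yet called. A binary search over the uncalled atoms then finds one that is the first missing member of some support. We call that atom and never construct the support.

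The difficulty lies in recursion. An atom that is not yet true may be undefined, or it may depend positively on the goal itself. Section 6.2 shows that an oracle unable to distinguish these cases must list exponentially many supports. Our procedure therefore maintains both the true atoms and the atoms that have a non-circular conditional derivation, and it searches relative to each of the two sets.

Section 3 expresses the semantics by an implicit, exponentially large logic program. Section 4 defines the procedure, and Section 5 proves its properties. Section 6 treats concrete ontologies and proves the lower bounds.

## 2 Preliminaries

### 2.1 Hybrid MKNF Knowledge Bases

A knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of a DL knowledge base $\mathcal O$, read as a first-order theory, and a finite set $\mathcal P$ of function-free rules
$$H\leftarrow A_1,\dots,A_k,\ \mathbf{not}\,B_1,\dots,\mathbf{not}\,B_l. \tag{1}$$
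An atom is a *DL-atom* if its predicate occurs in $\mathcal O$. All rules are assumed *DL-safe*: every variable occurs in a positive non-DL-atom of the body. For a sequence $D$ of literals, $D^+$ and $D^-$ are the sets of its unnegated and negated atoms.

Let $\mathcal P_G$ be the instantiation of $\mathcal P$ over the constants of $\mathcal K$. Let $\mathsf{KA}$ be the set of its atoms and $\mathsf{Hd}$ the set of its heads. A set $S\subseteq\mathsf{KA}$ is *consistent* if $\mathcal O\cup S$ is satisfiable.

A DL-safe conjunctive query is added to $\mathcal P$ as a rule with a fresh head, so we consider only atomic queries. For data complexity, the input consists of the atomic ABox assertions and the facts.

### 2.2 Well-founded Semantics

For $\mathcal R\subseteq\mathcal P_G$, let $M(\mathcal R)$ be the least set $M\subseteq\mathsf{KA}$ that contains

- the head of every rule of $\mathcal R$ whose positive body atoms are in $M$, and
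- every $A\in\mathsf{KA}$ with $\mathcal O\cup M\models A$.

Put $\Gamma(S)=M(\mathcal R)$, where $\mathcal R$ consists of the rules that negate no atom of $S$. Define $\Gamma'(S)$ in the same way, but also omit the rules whose head $H$ satisfies $\mathcal O\cup S\models\neg H$. The alternating fixpoint [KAH11] is given by
$$\mathbf P_0=\emptyset,\qquad \mathbf N_0=\mathsf{KA},\qquad \mathbf P_{i+1}=\Gamma(\mathbf N_i),\qquad \mathbf N_{i+1}=\Gamma'(\mathbf P_i).$$
The $\mathbf P_i$ increase to a limit $\mathbf P_\omega$, and the $\mathbf N_i$ decrease to a limit $\mathbf N_\omega$. Atoms in $\mathbf P_\omega$ are true, and atoms outside $\mathbf N_\omega$ are false. As in [AKS13], this pair is the semantics to be computed.

We call $\mathcal K$ *proper* if $\mathbf P_\omega$ and $\mathbf N_\omega$ are consistent. This holds whenever the pair describes a three-valued MKNF model, because both components of such a model are non-empty sets of interpretations.

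For a finite ground normal program, $\gamma(I)$ denotes the least model of the positive parts of the rules that negate no atom of $I$. The *rank* of an atom in $\gamma(I)$ is the stage at which the bottom-up iteration first derives it. The operator $\gamma$ is antitonic. The sets $T_0=\emptyset$, $T_{k+1}=\gamma(\gamma(T_k))$ increase to a limit $T^*$. The set $\gamma(T^*)$ contains $T^*$ and is the greatest fixpoint of $\gamma^2$. The well-founded model makes $T^*$ true and the complement of $\gamma(T^*)$ false [VG93].

## 3 Computing the Semantics from Entailment Tests

We first specify what the reasoner must provide. The two variants parallel the complete and partial oracles of [AKS13].

**Definition 3.1.** A *test* for $\mathcal K$ consists of a set $\mathcal A_0\subseteq\mathsf{KA}$ and a relation $S\vdash G$, monotone in $S$, between sets $S\subseteq\mathcal A_0\cap\mathsf{Hd}$ and literals $G\in\{A,\neg A\mid A\in\mathcal A_0\}$. For other sets, $S\vdash G$ means $S\cap\mathcal A_0\cap\mathsf{Hd}\vdash G$. For other literals it never holds.

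The test is *exact on* $S\subseteq\mathsf{Hd}$ if, for all $A\in\mathsf{KA}$,
$$\mathcal O\cup S\models A\iff (A\in S\text{ or }S\vdash A),\qquad\quad \mathcal O\cup S\models\neg A\iff S\vdash\neg A.$$
It is *complete* if it is exact on all $S\subseteq\mathsf{Hd}$, and *partial* if it is exact on all consistent ones.

Every knowledge base has a complete test, the *classical test*: take $\mathcal A_0=\mathsf{KA}$, and let $S\vdash G$ mean $\mathcal O\cup S\models G$. The bottom-up computation asks questions of this same kind.

We use the doubling of [AKS13]. Let $\mathcal H=\{A,A^d,NA\mid A\in\mathsf{KA}\}$, where $A^d$ and $NA$ are formed with new predicates. The *doubled program* $\Pi$ contains, for each rule (1),
$$H\leftarrow A_1,\dots,A_k,\ \mathbf{not}\,B_1^d,\dots,\mathbf{not}\,B_l^d,$$
$$H^d\leftarrow A_1^d,\dots,A_k^d,\ \mathbf{not}\,B_1,\dots,\mathbf{not}\,B_l,\ \mathbf{not}\,NH.$$

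The *oracle atoms* are $\mathcal A=\{A,A^d,NA\mid A\in\mathcal A_0\}$. We put $n=|\mathcal A|$ and fix an arbitrary linear order on $\mathcal A$. For $I\subseteq\mathcal H$, let $I^0=I\cap\mathsf{KA}$ and $I^1=\{A\mid A^d\in I\}$, and define
$$I\Vdash A\iff I^0\vdash A,\qquad I\Vdash A^d\iff I^1\vdash A,\qquad I\Vdash NA\iff I^0\vdash\neg A.$$
This relation is monotone, depends only on $I\cap\mathcal A$, and is decided by one test.

**Definition 3.2.** A *support* of $G\in\mathcal A$ is a minimal set $L$ with $L\Vdash G$. Its *support rule* is $G\leftarrow L$, with $L$ listed in increasing order. The program $\Pi^+$ consists of the ground instances of $\Pi$ and all support rules.

Until the end of Section 5, $\gamma$, $T_k$ and $T^*$ refer to $\Pi^+$. This program is used only in the analysis.

**Proposition 3.3.** *Suppose that the test is complete, or that it is partial and $\mathcal K$ is proper. Then $(T^*)^0=\mathbf P_\omega$ and $\gamma(T^*)^1=\mathbf N_\omega$.*

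*Proof.* Define $M_\vdash(\mathcal R)$ like $M(\mathcal R)$, with $M\vdash A$ in place of $\mathcal O\cup M\models A$. We first show:

(∗) If the test is exact on all subsets of $M(\mathcal R)\cap\mathsf{Hd}$, then $M_\vdash(\mathcal R)=M(\mathcal R)$. Moreover, this set $M$ satisfies $M\vdash\neg A$ iff $\mathcal O\cup M\models\neg A$.

By exactness, $M(\mathcal R)$ is closed under $\vdash$, so it contains $M'=M_\vdash(\mathcal R)$. Each $A\in M'$ is a head or satisfies $M'\vdash A$. In both cases it follows from $\mathcal O\cup(M'\cap\mathsf{Hd})$, and this theory is therefore equivalent to $\mathcal O\cup M'$. Exactness on $M'\cap\mathsf{Hd}$ now shows that $M'$ is closed under entailment and gives the statement on negations. This proves (∗).

The hypothesis of (∗) holds when $M(\mathcal R)$ is $\mathbf P_{2k+1}$ or $\mathbf N_{2k+2}$. For a complete test this is immediate. In the other case it suffices that these sets are consistent. We have $\mathbf P_{2k+1}\subseteq\mathbf P_\omega$ and $\mathbf N_{2k+2}\subseteq\mathbf N_2$. If $\mathbf N_2$ were inconsistent, it would equal $\mathsf{KA}=\mathbf N_0$. Then $\mathbf N_\omega=\mathbf N_2$ would be inconsistent too.

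Let $J_0=\mathcal H$ and $J_{k+1}=\gamma(\gamma(J_k))$. We prove $J_k^1=\mathbf N_{2k}$ by induction, the case $k=0$ being clear. Put $I=\gamma(J_k)$. Rules for atoms of $\mathsf{KA}$ have their positive bodies in $\mathsf{KA}$. Hence $I^0=M_\vdash(\mathcal R)$ for the set $\mathcal R$ that defines $\Gamma(\mathbf N_{2k})$. By (∗), $I^0=\mathbf P_{2k+1}$, and $NH\in I$ iff $\mathcal O\cup\mathbf P_{2k+1}\models\neg H$.

It follows that $\gamma(I)^1=M_\vdash(\mathcal R')$ for the set $\mathcal R'$ that defines $\Gamma'(\mathbf P_{2k+1})$. By (∗), this is $\mathbf N_{2k+2}$, which completes the induction. For large $k$ we have $J_k=\gamma(T^*)$ and $I=T^*$. ∎

## 4 Tabled SLG($\vdash$)-resolution

As in SLG, an evaluation builds one tree per subgoal. Subgoals, and nodes within a tree, are identified up to renaming of variables.

**Definition 4.1.** A *state* consists of a forest and three sets $T,F,\Delta\subseteq\mathcal H$ of *true*, *failed* and *delayed* atoms. The root of each tree is an atom, its *subgoal*. Every other node has the form $H\leftarrow D\mid E$, where $H\leftarrow D,E$ is an instance of a rule of $\Pi$ and $D$ is ground. The node *selects* the first literal of $E$. It is an *answer* if $E$ is empty.

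The set $C$ of *called* atoms consists of the instances of subgoals that lie in $\mathcal H$. We put $U=\mathcal A\setminus C$.

Since rules are DL-safe and positive literals come first, selected negative literals and heads of answers are ground. The next definition collects the atoms that currently have a non-circular conditional derivation.

**Definition 4.2.** The set $X$ of *derivable* atoms of a state is the least set that contains

- the head of every answer $H\leftarrow D\mid$ with $D^+\subseteq X$ and $D^-\cap T=\emptyset$, and
- every $G\in\mathcal A\cap C$ with $X\Vdash G$.

A node $H\leftarrow D\mid E$ is *live* if $D^+\subseteq X$ and $D^-\cap T=\emptyset$. It is *suspended* if it is live and selects $\mathbf{not}\,B$ with $B\notin T\cup F\cup\Delta$.

To fail atoms, we need sets of subgoals that cannot obtain further derivations from outside.

**Definition 4.3.** For a set $\mathcal Q$ of subgoals, let $W(\mathcal Q)$ consist of the atoms of $C\setminus X$ that are instances of members of $\mathcal Q$. The set $\mathcal Q$ is *closed* if, for each $Q\in\mathcal Q$:

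- (a) the tree for $Q$ has no suspended node;
- (b) every positive literal selected by a live node of this tree is in $\mathcal Q$;
- (c) $\mathcal A\setminus(W(\mathcal Q)\cup F)\not\Vdash G$ for every instance $G\in\mathcal A\setminus X$ of $Q$.

Each condition on $Q$ remains true when $\mathcal Q$ is enlarged. So there is a greatest closed set. It is found by starting from all subgoals and repeatedly deleting one that violates a condition.

**Definition 4.4 (SLG($\vdash$) operations).** An operation is applicable only if it changes the state.

1. **New Subgoal.** If a live node selects $A$ or $\mathbf{not}\,A$, create a tree for $A$.
2. **Program Clause Resolution.** If a subgoal unifies, with most general unifier $\theta$, with the head of a renamed rule $H\leftarrow E$ of $\Pi$, add $(H\leftarrow\ \mid E)\theta$ to its tree.
3. **Positive Return.** If $H\leftarrow D\mid A,E$ is live and $A\theta\in X$, where $\theta$ binds only variables of $A$, add the child $(H\leftarrow D,A\mid E)\theta$.
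4. **Negative Return.** If $H\leftarrow D\mid\mathbf{not}\,B,E$ is live and $B\in(F\cup\Delta)\setminus T$, add the child $H\leftarrow D,\mathbf{not}\,B\mid E$.
5. **Success.** Add to $T$ the head of an answer $H\leftarrow D\mid$ with $D^+\subseteq T$ and $D^-\subseteq F$, or an atom $G\in\mathcal A\cap C$ with $T\Vdash G$.
6. **Oracle Call.** Suppose that $Z\in\{T,X\}$ and $G\in(\mathcal A\cap C)\setminus Z$ satisfy $Z\not\Vdash G$ and $Z\cup U\Vdash G$. List $U$ as $u_1<\dots<u_s$, and let $j$ be the largest index with $Z\cup\{u_j,\dots,u_s\}\Vdash G$. Create a tree for $u_j$.
7. **Completion.** Add $W(\mathcal Q)$ to $F$, where $\mathcal Q$ is the greatest closed set.
8. **Delaying.** If a suspended node selects $\mathbf{not}\,B$, add $B$ to $\Delta$.

An *evaluation* starts with one subgoal and $T=F=\Delta=\emptyset$. It repeatedly applies an applicable operation of least number, breaking ties arbitrarily. A state is *final* if no operation applies.

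To find the true instances of a query $Q$, we start with $Q$. To find its false instances, we start with $Q^d$. Throughout an evaluation, $T$, $F$, $\Delta$ and $X$ are subsets of $C$, and every node satisfies $D^-\subseteq F\cup\Delta$.

**Example 4.5.** For $m\ge1$, let $\mathcal O_m$ be the $\mathcal{EL}$ knowledge base
$$\mathsf B_0\sqcap\exists\mathsf R.\mathsf{Ok}\sqsubseteq\mathsf{Ok},\qquad \mathsf B_1\sqcap\exists\mathsf R.\mathsf{Ok}\sqsubseteq\mathsf{Ok},\qquad \mathsf{Ok}(a_0),\qquad \mathsf R(a_i,a_{i-1})\quad(1\le i\le m).$$
Suppose that the DL-atoms occurring as heads are the $\mathsf B_b(a_i)$ with $1\le i\le m$, ordered first by $i$ and then by $b$. Under the classical test, the goal $\mathsf{Ok}(a_m)$ has $2^m$ supports.

The first Oracle Call for this goal creates the subgoal $\mathsf B_1(a_1)$. If that atom is a fact, the next creates $\mathsf B_1(a_2)$. If all $\mathsf B_1(a_i)$ are facts, the goal succeeds after $m$ such calls, and no rule for $\mathsf B_0$ is examined.

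## 5 Properties of Tabled SLG($\vdash$)-resolution

We begin with termination.

**Theorem 5.1.** *Every evaluation reaches a final state. If the number of variables per rule is bounded by a constant, it does so in time polynomial in the size of $\mathcal K$, counting each test as one step.*

*Proof.* With $c$ constants, a rule or atom with at most $v$ variables has at most $(c+v)^v$ instances up to renaming. Every subgoal except the first is an oracle atom or an instance of a body atom. Every non-root node is a rule instance with one marked position. Hence the number of trees, the size of each tree, and $|\mathcal H|$ are finite, and polynomial for fixed $v$.

Each operation adds a tree, a node, or an element of $T$, $F$ or $\Delta$, and none of these is ever removed. The set $X$ is computed by fixpoint iteration within $\mathcal H$, and the greatest closed set by successive deletions. So for fixed $v$ each step takes polynomial time. ∎

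The next lemma describes how far a ground rule has been followed.

**Lemma 5.2.** *Suppose that operations 1–4 are not applicable. Let $A\leftarrow\ell_1,\dots,\ell_k$ be a ground instance of a rule of $\Pi$, where $A$ is an instance of a subgoal $Q$. Then, for some $i$, the tree for $Q$ has a live node with the instance $A\leftarrow\ell_1,\dots,\ell_i\mid\ell_{i+1},\dots,\ell_k$, and one of the following holds:*

- *(i) $i=k$;*
- *(ii) $\ell_{i+1}\in C\setminus X$;*
- *(iii) $\ell_{i+1}=\mathbf{not}\,B$, where $B\in C$ and $B\notin(F\cup\Delta)\setminus T$.*

*Proof.* Operation 2 has produced such a live node for $i=0$. Take the largest $i$ for which one exists. If $i<k$, operation 1 ensures that the atom of $\ell_{i+1}$ is in $C$. If (ii) and (iii) both failed, operation 3 or 4 would have produced a live node for $i+1$. ∎

Soundness holds at every stage, so an evaluation may be stopped as soon as the query is decided.

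**Lemma 5.3.** *Every state of an evaluation satisfies $T\subseteq T^*$ and $F\cap\gamma(T)=\emptyset$. Consequently $F\cap\gamma(T^*)=\emptyset$, $F\cap T=\emptyset$ and $T\subseteq X$.*

*Proof.* The first two consequences follow from $T\subseteq T^*\subseteq\gamma(T^*)\subseteq\gamma(T)$. The third follows by induction on the order in which atoms entered $T$, using $F\cap T=\emptyset$. We prove the two invariants by induction on the evaluation. Only Success and Completion affect them.

Success adds the head of a rule of $\Pi^+$ whose positive atoms lie in $T^*$ and whose negated atoms lie outside $\gamma(T^*)$. This head is in $\gamma(\gamma(T^*))=T^*$. Enlarging $T$ can only shrink $\gamma(T)$.

For Completion, let $W=W(\mathcal Q)$, and suppose that $W\cap\gamma(T)\neq\emptyset$. Choose $A$ in this intersection with least rank, and choose $Q\in\mathcal Q$ with the instance $A$. There is a rule $A\leftarrow D$ of $\Pi^+$ such that $D^-\cap T=\emptyset$ and the atoms of $D^+$ lie in $\gamma(T)$ with smaller rank. Thus $D^+\cap(W\cup F)=\emptyset$.

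If this is a support rule, then $\mathcal A\setminus(W\cup F)\Vdash A$, contradicting (c). Otherwise apply Lemma 5.2 to $Q$.

- In case (i), $A\in X$, contradicting $A\in W$.
- In case (ii), condition (b) gives $\ell_{i+1}\in W$, contradicting $D^+\cap W=\emptyset$.
- In case (iii), we have $B\notin T$, so the node is suspended, contradicting (a). ∎

**Theorem 5.4.** *Every final state satisfies $T=C\cap T^*$ and $F=C\setminus\gamma(T^*)$. Hence, if the test is complete, or if it is partial and $\mathcal K$ is proper, then for all $A\in\mathsf{KA}$:*

- *if $A$ is called, then $A\in T$ iff $A\in\mathbf P_\omega$;*
- *if $A^d$ is called, then $A^d\in F$ iff $A\notin\mathbf N_\omega$.*

*Proof.* We first show that the set of all subgoals is closed. Conditions (a) and (b) hold because Delaying and New Subgoal do not apply. For (c), let $G\in(\mathcal A\cap C)\setminus X$. Then $X\not\Vdash G$ by the definition of $X$. As Oracle Call does not apply, $X\cup U\not\Vdash G$. Since $\mathcal A\setminus(C\setminus X)\subseteq X\cup U$, condition (c) follows. Completion does not apply either, so
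$$C\setminus X\subseteq F. \tag{2}$$

Next we show that, for every $k$,
$$T_k\cap C\subseteq T\quad\text{implies}\quad C\setminus\gamma(T_k)\subseteq F. \tag{3}$$
Every answer has $D^-\subseteq C$. Under the hypothesis of (3), $D^-\cap T=\emptyset$ therefore implies $D^-\cap T_k=\emptyset$. So $\gamma(T_k)$ is closed under the first clause of Definition 4.2, and the support rules make it closed under the second. Hence $X\subseteq\gamma(T_k)$, and (2) gives (3).

We now prove $T_k\cap C\subseteq T$ by induction on $k$. The case $k=0$ is trivial. Suppose that the claim holds for $k$ and fails for $k+1$. Choose $A\in(T_{k+1}\cap C)\setminus T$ of least rank in $T_{k+1}=\gamma(\gamma(T_k))$, and let $A\leftarrow D$ be a rule that derives it at that rank. By minimality, $D^+\cap C\subseteq T$. By (3), $D^-\cap C\subseteq F$.

If this is a support rule, then $D^+\subseteq T\cup U$, so $T\cup U\Vdash A$. Then Success applies if $T\Vdash A$, and Oracle Call applies otherwise. Both contradict finality.

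If it is an instance of a rule of $\Pi$, apply Lemma 5.2. Case (ii) is excluded by $D^+\cap C\subseteq T\subseteq X$. Case (iii) is excluded by $D^-\cap C\subseteq F$ and $F\cap T=\emptyset$. So $A\leftarrow D\mid$ is a live answer. All its atoms are called, whence $D^+\subseteq T$ and $D^-\subseteq F$. Thus Success applies, again a contradiction.

For large $k$ we obtain $T^*\cap C\subseteq T$ and $C\setminus\gamma(T^*)\subseteq F$. Lemma 5.3 gives the reverse inclusions, and Proposition 3.3 gives the last statement. ∎

The alternating fixpoint is sound for the two-valued MKNF models of [MR10], as shown in [KAH11]. Under the hypotheses of Theorem 5.4, the same is therefore true of SLG($\vdash$).

We now make goal-direction precise. As in SLG, a delayed literal is passed over even if it later turns out to be false, so the definition has $\Delta$ as a parameter.

**Definition 5.5.** Let $J=T^*\setminus\Delta$. A ground literal is *passable* if it is an atom of $\gamma(J)$, or is $\mathbf{not}\,B$ with $B\notin J$. The *$\Delta$-relevant* subgoals form the least set that contains the initial subgoal and has the following property.

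Let a member unify, with most general unifier $\theta$, with the head of $H\leftarrow\ell_1,\dots,\ell_k$, a rule of $\Pi$ or a support rule. Let $\sigma$ replace the variables of $\ell_1\theta,\dots,\ell_{i-1}\theta$ by constants so that these literals become passable. Then the atom of $\ell_i\theta\sigma$ is a member.

If no true atom is delayed, "passable" means "not false in the well-founded model". The relevant subgoals are then those met by reading rules and supports from left to right up to the first false literal.

**Theorem 5.6.** *Every subgoal created by an evaluation is $\Delta$-relevant, where $\Delta$ is taken from the final state.*

*Proof.* Every negated atom to the left of a bar is in $F\cup\Delta$, and so lies outside $J$ by Lemma 5.3. Hence $\gamma(J)$ is closed under both clauses of Definition 4.2, and $X\subseteq\gamma(J)$ in every state. All literals to the left of a bar are therefore passable. It follows that New Subgoal preserves relevance.

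Consider an Oracle Call. The set $Z\cup\{u_j,\dots,u_s\}$ contains a support $L$ of $G$. The set $Z\cup\{u_{j+1},\dots,u_s\}$ contains none, by the choice of $j$ and because $Z\not\Vdash G$. So $u_j\in L$, and the members of $L$ before $u_j$ lie in $Z\subseteq X\subseteq\gamma(J)$. Since $G$ is an instance of an earlier subgoal, $u_j$ is relevant. ∎

Finally, we obtain the complexity bound, with no assumption on the number of supports.

**Theorem 5.7.** *If the test is decidable with data complexity $\mathcal C$, then SLG($\vdash$) has data complexity $\mathrm P^{\mathcal C}$. Moreover, an evaluation needs only $O(r^3+r\log n)$ tests. Here $r$ is the number of subgoals in its final state, plus the number of atoms that are heads of answers or belong to $\mathcal A\cap C$.*

*Proof.* The first claim follows from Theorem 5.1. For the second, store the results of all tests. At most $r$ different goals are ever tested.

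*Operations 1–6.* The sets $T$ and $X$ always lie within one fixed set of at most $r$ atoms. While $T$ is unchanged, $X$ can only grow, and we extend it one atom at a time. When $T$ grows, we recompute $X$ in the same way from the empty set. So $T$ and $X$ change $O(r^2)$ times in total, counting intermediate values. The set $U$ changes at most $r$ times. Hence there are $O(r^3)$ different tests of the forms $Z\Vdash G$ and $Z\cup U\Vdash G$. These suffice to maintain $X$ and to decide whether operations 1–6 apply. Each of the at most $r$ Oracle Calls finds $j$ by binary search, with at most $\lceil\log_2 n\rceil$ further tests.

*Operations 7 and 8.* Computing the greatest closed set takes at most $r$ deletions, and so $O(r^2)$ tests. Each such computation is followed by Completion, Delaying or termination. Delaying occurs at most $r$ times, since every delayed atom is a subgoal.

Each Completion adds to $F$ a new instance $A$ of some $Q\in\mathcal Q$. If $Q$ took part in no earlier Completion, charge the step to $Q$. Otherwise $A$ was in $X$ at that earlier Completion, and we charge the step to $A$. Nothing is charged twice, so Completion occurs at most $r$ times. These computations thus take $O(r^3)$ tests in total. ∎

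## 6 Tests, Oracles and Translations for Concrete Ontologies

### 6.1 Choosing a Test

The classical test requires no DL-specific construction. Consider $\mathcal{EL}^{++}$ without concrete domains, which adds nominals to the logic treated in [AKS13]. Consistency, instance checking and equality of individuals are polynomial for it [BBL05, Kr10]. A literal $\neg A$ is entailed iff adding $A$ gives an inconsistency. As the logic is Horn, a non-DL-atom follows from a consistent set iff it equals a member of the set modulo entailed equalities. So the classical test is polynomial, and SLG($\vdash$) has polynomial data complexity.

Our proofs allow $\mathcal O$ to be any first-order theory. Thus a conjunctive query $\varphi(\bar x)$ over the ontology, with existential variables, can be used in rule bodies. Add the axiom $\forall\bar x(\varphi(\bar x)\to Q_\varphi(\bar x))$, where the new predicate $Q_\varphi$ occurs in no head. Interpreting $Q_\varphi$ as $\varphi$ shows that $Q_\varphi(\bar a)$ is entailed iff $\varphi(\bar a)$ is. Interpreting it as the full relation shows that $\neg Q_\varphi(\bar a)$ follows only from inconsistent sets. Theorem 5.7 then applies with any $\mathcal C$ that also covers conjunctive query entailment.

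Under the classical test, a minimal inconsistent set can be a support of an otherwise unrelated goal. To exclude this, let $S\vdash G$ hold iff some consistent subset of $S$ entails $G$ together with $\mathcal O$. This is a partial test whose supports are all consistent. It lies in $\mathrm{NP}^{\mathcal C}$ when the classical test lies in $\mathcal C$. For proper knowledge bases, we can therefore follow only consistent supports, with data complexity $\mathrm P^{\mathrm{NP}^{\mathcal C}}$. A standard reduction for abduction (cf. [EG95]) shows that some such cost is unavoidable.

**Proposition 6.1.** *There is a fixed TBox in $\mathcal{EL}$ with $\bot$ for which, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time procedure has all of the following properties.*

- *It receives $\mathcal O$, the heads of a ground program, and a query atom $Q$. It learns the rules for an atom only by calling that atom.*
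- *It decides $Q\in\mathbf P_\omega$ for all proper knowledge bases.*
- *It calls only $Q$, body atoms of rules it has read, and members of minimal consistent sets of heads that entail a called atom or its negation.*

*Proof.* Take the axioms
$$\mathsf{Tr}\sqcap\mathsf{Fa}\sqsubseteq\bot,\qquad \exists\mathsf{Pos}.\mathsf{Tr}\sqsubseteq\mathsf B,\qquad \exists\mathsf{Neg}.\mathsf{Fa}\sqsubseteq\mathsf B,\qquad \mathsf B\sqcap\exists\mathsf R.\mathsf{Ok}\sqsubseteq\mathsf{Ok}.$$
Given a CNF with clauses $c_1,\dots,c_m$, $m\ge1$, assert $\mathsf{Ok}(c_0)$ and all $\mathsf R(c_i,c_{i-1})$. Assert $\mathsf{Pos}(c_i,v)$ or $\mathsf{Neg}(c_i,v)$ for each positive or negative occurrence of a variable $v$ in $c_i$. Let $Q=\mathsf{Ok}(c_m)$. Let $\mathcal P_0$ consist of the rules $H\leftarrow H$, where $H$ ranges over $Q$ and all $\mathsf{Tr}(v)$ and $\mathsf{Fa}(v)$.

If the CNF is unsatisfiable, the only minimal consistent set of heads entailing $Q$ is $\{Q\}$, and no consistent set entails $\neg Q$. So the run on $\mathcal P_0$ calls nothing but $Q$.

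If it is satisfiable, add a satisfying assignment as facts to obtain $\mathcal P_1$. Both knowledge bases are proper, and they have the same heads and the same rules for $Q$. But $Q$ is true only with $\mathcal P_1$. So the run on $\mathcal P_0$ must call another atom. Observing that run decides satisfiability. ∎

### 6.2 A Lower Bound for SLG($\mathcal O$) Oracles

We recall the interface of [AKS13]. A forest induces an interpretation $I$, which records the atoms with unconditional answers and the atoms completed without any answer. A *partial oracle* is a relation $pT(I,G,L)$. Here $L$ is a set of heads of the doubled program that, together with the positive part of $I$, consistently entails $G$ under $\mathcal O$ or under its renamed copy $\mathcal O^d$. Each such answer yields a child $G\leftarrow\ \mid L$ of the root $G$.

The oracle is *correct* if, on MKNF-consistent knowledge bases, the same queries succeed as with the oracle that returns all entailing sets. Since SLG($\mathcal O$) prescribes no order of operations, we require this for every order. We call the oracle *oblivious* if, for given $I$, it depends on the program only through the set of ground heads. The complete oracle of [AKS13] depends on the program only in this way.

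**Theorem 6.2.** *For the ontology $\mathcal O_m$ of Example 4.5 and a certain set of $2m+2$ heads, every correct oblivious partial oracle has at least $2^m$ answers $L$ with $pT(\emptyset,\mathsf{Ok}^d(a_m),L)$.*

*Proof.* For $\sigma\in\{0,1\}^m$, let $\mathcal P_\sigma$ consist of
$$q\leftarrow\mathbf{not}\,\mathsf{Ok}(a_m),\qquad u\leftarrow\mathbf{not}\,u,\qquad \mathsf B_{\sigma_i}(a_i)\leftarrow\mathbf{not}\,u,\qquad \mathsf B_{1-\sigma_i}(a_i)\leftarrow\mathsf{Ok}(a_m)$$
for $1\le i\le m$. These programs all have the same heads. No negated atom is ever entailed, and $\mathbf P_\omega=\emptyset$, $\mathbf N_\omega=\mathsf{KA}$. So the knowledge bases are MKNF-consistent and $q$ is undefined.

Suppose that there are fewer than $2^m$ answers. Then there is a $\sigma$ such that no answer has exactly $\{\mathsf B^d_{\sigma_i}(a_i)\mid 1\le i\le m\}$ as its set of $\mathsf B^d$-atoms. Every answer contains $\mathsf B_0^d(a_i)$ or $\mathsf B_1^d(a_i)$ for each $i$. Hence every answer meets
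$$W=\{\mathsf{Ok}^d(a_m)\}\cup\{\mathsf B^d_{1-\sigma_i}(a_i)\mid 1\le i\le m\}.$$

Evaluate $q$ over $\mathcal P_\sigma$ with SLG($\mathcal O$). Delay all negative literals, and postpone completion until no other operation applies. There are no facts, and no goal follows from the ontology alone. So no unconditional answer arises, and $I=\emptyset$ throughout this phase.

Every child of a root in $W$ contains a positive literal from $W$. We have just shown this for $\mathsf{Ok}^d(a_m)$. For $\mathsf B^d_{1-\sigma_i}(a_i)$, the only rule contains $\mathsf{Ok}^d(a_m)$, and every oracle answer contains the goal itself. A positive literal can be passed only when it has an answer. Therefore no atom of $W$ can be the first in $W$ to obtain one.

Now complete all trees. Then $\mathsf{Ok}^d(a_m)$ fails, and simplification gives $q$ an unconditional answer. This contradicts correctness. ∎

Thus no oblivious oracle meets the polynomial bound assumed in [AKS13], even for $\mathcal{EL}$.

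### 6.3 A Lower Bound for Translations into Rules

For $\mathcal{EL}^+$, [AKS13] avoids this obstacle by compiling the ontology into rules. We show that this is not possible for all tractable ontologies.

Let $\mathcal T_\oplus$ be the $\mathcal{ALC}$ TBox
$$\mathsf Z_j\sqsubseteq\forall\mathsf R_j.\mathsf Z,\qquad \exists\mathsf R_j.\mathsf Z\sqsubseteq\mathsf Z_j\quad(j=1,2,3),\qquad \mathsf{Eq}\sqsubseteq\mathit{Odd},$$
where $\mathit{Odd}$ is the Boolean concept saying that an odd number of $\mathsf Z_1,\mathsf Z_2,\mathsf Z_3$ hold.

Give each individual $a$ unknowns $y_a,y_{a1},y_{a2},y_{a3}$ over $\mathbb F_2$. An ABox of atoms determines a homogeneous linear system:

| Assertion | Equation |
|---|---|
| $\mathsf Z(a)$ | $y_a=0$ |
| $\mathsf Z_j(a)$ | $y_{aj}=0$ |
| $\mathsf R_j(a,b)$ | $y_{aj}=y_b$ |
| $\mathsf{Eq}(a)$ | $y_{a1}+y_{a2}+y_{a3}=0$ |

Reading $\mathsf Z$ and $\mathsf Z_j$ as "the unknown is zero", every model gives a solution. Conversely, every solution gives a model in which all other predicates hold only as asserted. Hence every such ABox is consistent, and no negated atom is entailed. An atom $\mathsf Z(a)$ or $\mathsf Z_j(a)$ is entailed iff its unknown vanishes in all solutions. Other atoms are entailed only if asserted. Gaussian elimination therefore decides the classical test, and SLG($\vdash$) has polynomial data complexity over $\mathcal T_\oplus$.

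Let $\mathcal O^\oplus_m$ consist of $\mathcal T_\oplus$ and the following assertions, for $1\le i,j,k\le m$ and $b\in\{0,1\}$:
$$\mathsf{Eq}(d_k),\quad \mathsf R_1(d_k,x_k^0),\quad \mathsf R_2(d_k,x_k^1),\quad \mathsf R_3(d_k,z),$$
$$\mathsf R_1(e_{ijkb},x_i^0),\quad \mathsf R_2(e_{ijkb},x_j^0),\quad \mathsf R_3(e_{ijkb},x_k^b).$$
Let $\mathcal I$ be the set of all atoms $\mathsf{Eq}(e_{ijkb})$.

A ground normal program $\Theta$ *translates* $\mathcal O^\oplus_m$ if the following holds for every ground program $\mathcal P$ that mentions $\mathsf Z(z)$ and otherwise uses only atoms of $\mathcal I$ and fresh non-DL-atoms: $\mathsf Z(z)$ is true in the well-founded model of $\Theta$ together with the doubled program of $\mathcal P$ iff $\mathsf Z(z)\in\mathbf P_\omega$ for $(\mathcal O^\oplus_m,\mathcal P)$. The program $\Theta$ may use auxiliary atoms and unrestricted negation.

**Theorem 6.3.** *Every program that translates $\mathcal O^\oplus_m$ has size $2^{m^{\Omega(1)}}$.*

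*Proof.* For $S\subseteq\mathcal I$, let $f(S)=1$ iff the equations $v_i+v_j+v_k=b$ with $\mathsf{Eq}(e_{ijkb})\in S$ have no common solution over $\mathbb F_2$. Göös, Kamath, Robere and Sokolov [GKRS19] proved that monotone circuits for $f$ have size $2^{m^{\Omega(1)}}$.

Write $v_i$ for the unknown of $x_i^0$. The system of $\mathcal O^\oplus_m\cup S$ reduces to the equations $v_i+v_j+v_k=b\,y_z$ selected by $S$. So $\mathcal O^\oplus_m\cup S\models\mathsf Z(z)$ iff $f(S)=1$.

With fresh atoms $q$ and $s_A$, let $\mathcal P_S$ consist of
$$q\leftarrow\mathsf Z(z),\qquad A\leftarrow s_A\ \text{ and }\ s_A\leftarrow\mathbf{not}\,s_A\quad(A\in\mathcal I),\qquad s_A\leftarrow\quad(A\in S).$$
Then $\mathbf P_\omega\cap\mathcal I=S$, and $\mathsf Z(z)\in\mathbf P_\omega$ iff $f(S)=1$.

Let $\Theta_S$ be the union of a translation $\Theta$ with the doubled program of $\mathcal P_S$. Let $\gamma_S$ be its operator and $T_0,T_1,\dots$ its iteration. Let $t=|\Theta|+O(m^3)$ be the size of $\Theta_{\mathcal I}$.

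All atoms $s_A,s_A^d$ belong to every $\gamma_S(T_k)$. For $A\in S$, this follows from the doubled fact, since $Ns_A$ has no rule. For $A\notin S$, induction on $k$ shows that neither atom is in $T_k$ and both are in $\gamma_S(T_k)$. The rules of $\Theta_{\mathcal I}\setminus\Theta_S$ have only such atoms as heads, so $\gamma_S(T_k)=\gamma_{\mathcal I}(T_k)$.

Unrolling $t$ rounds of rule application gives a monotone circuit of size $O(t^2)$ that computes $\gamma_S(J)$ from $S$ and the complement of $J$. Fix $S=\mathcal I$ in it and take the dual circuit. This computes the complement of $\gamma_{\mathcal I}(T_k)$ from $T_k$. Composing the two, we compute $T_{k+1}=\gamma_S(\gamma_{\mathcal I}(T_k))$ monotonically from $S$ and $T_k$.

The iteration reaches its limit within $t$ steps. Hence $f$ has a monotone circuit of size $O(t^3)$, and the bound follows. ∎

Grounding shows that no polynomial-size translation with a bounded number of variables per rule exists either.

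## 7 Discussion and Conclusions

### 7.1 Related Work

The closest work is [AKS13], from which we take the problem, the doubling, and the distinction between complete and partial access to the ontology. Our operations on rules are variants of those of SLG [CW96], and Lemma 5.3 uses the usual unfounded-set argument. What is new is the replacement of oracle answers by Oracle Call and condition (c), and the bounds that result.

CDF-Rules [GAS14] couples tabling with an $\mathcal{ALCQ}$ tableau prover and confines the computation to relevant individuals. NoHR [IKL13, CKL15, LKL17] translates the OWL 2 profiles, and combinations of them, into rules. SLG($\vdash$) is independent of the DL, and by Theorem 6.3 it is polynomial in cases that such translations cannot cover.

Liu and You [LY17] showed that the alternating fixpoint does not always yield a three-valued MKNF model. Stronger propagation and guess-and-check methods appear in [JLY17, SRG26], and conflict-driven solving for the two-valued semantics in [KKWY24]. Those methods compute global models. We keep the semantics used in [AKS13].

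Locating a critical element of a monotone predicate by repeated halving is a standard technique, used for example in extracting minimal conflicts [Ju04]. Local algorithms for least fixpoints, such as [LS98] and recently [BBLT26], read the arguments of an equation when they visit it. In our setting the arguments are hidden in the reasoner, and the program contains negation.

Monotone circuit bounds have been used against query rewritings in [KKPZ12, CMSH13]. Tractable $\mathcal{ALC}$ ontologies without Datalog rewritings are known from [LW17]. Theorem 6.3 concerns non-uniform translations with well-founded negation. Its use of undefined inputs to force monotonicity parallels lower bounds for hazard-free circuits [IKL+19].

### 7.2 Conclusions

For function-free DL-safe normal rules, goal-directed evaluation attains the data complexity of the bottom-up alternating fixpoint whenever the classical test is decidable. No bound on the number of supports is needed.

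The estimate $O(r^3+r\log n)$ counts tests, and a single test may mention many uncalled atoms. Practical performance will therefore depend on incremental reasoning and on well-chosen partial tests. The procedure has not been implemented.
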